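\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\epsilon}{\varepsilon}

\title{Lower bounds for deterministic submodular maximization \\ with few rounds of queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many rounds of value queries a deterministic algorithm needs in order to maximize a monotone submodular function on $n$ elements, with polynomially many queries per round.

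Under a cardinality constraint $k$, the greedy algorithm achieves the factor $1-1/e$ in $k$ rounds. We prove that this is optimal up to a logarithmic factor. For $k \leq n^{0.49}$, every deterministic algorithm with factor $1-1/e-\epsilon$ needs $\Omega(\min\{k,1/\epsilon\}/\log n)$ rounds. The earlier lower bound, which also covers randomized algorithms, grows as $\epsilon^{-1/3}$.

For submodular welfare with identical valuations, a random allocation achieves $1-1/e$ without any queries. We prove that a deterministic algorithm needs $\Omega(\log n/\log\log n)$ rounds to achieve any constant factor, and that a constant-factor universal family of allocations has size $n^{\Omega(\log n/\log\log n)}$. So the polynomial-size universal families recently found for unconstrained maximization have no analogue for welfare.
\end{abstract}

\section{Introduction}

A function $f:2^V \to \R$ is \emph{submodular} if $f(S \cup T)+f(S \cap T) \leq f(S)+f(T)$ for all $S,T \subset V$, and \emph{monotone} if $f(S) \leq f(T)$ for $S \subset T$. Our objective functions are monotone and submodular, satisfy $f(\emptyset)=0$, and are accessed by value queries. We write $n=|V|$.

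For the problem $\max\{f(S): |S| \leq k\}$, the greedy algorithm achieves the factor $1-1/e$ \cite{NWF78}, and no better constant is possible with polynomially many queries \cite{NW78}. Greedy is deterministic, but it uses $k$ successive rounds of queries. Balkanski and Singer \cite{BS18} asked how far the number of rounds can be reduced. There are now algorithms that reach $1-1/e-\epsilon$ in $O(\epsilon^{-2}\log n)$ rounds \cite{BRS19,CQ19,EN19}. They add many elements at a time, and they choose these elements by random sampling.

Chekuri, Ueltzen and Vondr\'ak \cite{CUV26} studied whether a random sample can be replaced by a \emph{universal family}, that is, a list of solutions fixed in advance which contains a good solution for every objective. For unconstrained maximization of nonnegative submodular functions, they obtained the factor $\Omega(\log\log n/\log n)$. Adamczyk, Ueltzen and Vondr\'ak \cite{AUV26} then gave a polynomial-size family with factor $1/4-\epsilon$, essentially matching a random set. For that problem, one can give up randomness and adaptivity together. We ask:

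\medskip
{\em How much adaptivity does a deterministic algorithm need for the basic constrained problems of submodular maximization?}

\subsection{Our results}

\begin{definition}
An \emph{$(r,q)$-algorithm} is a deterministic algorithm that makes $r \geq 1$ rounds of at most $q$ queries each. The queries in a round may depend on the answers from earlier rounds.
\end{definition}

The algorithm may use unlimited computation, query infeasible sets, and return a solution that it never queried.

\paragraph{A cardinality constraint.}
Our main result is that no deterministic algorithm keeps the guarantee of greedy while saving more than a logarithmic factor in the number of rounds.

\begin{theorem}\label{thm:main}
For every $C \geq 1$ there is $c>0$ such that the following holds for all sufficiently large $n$, all $k \leq n^{0.49}$ and all $\epsilon \geq 0$. Every $(r,n^C)$-algorithm that achieves the factor $1-1/e-\epsilon$ for $\max\{f(S): |S| \leq k\}$ satisfies
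$$ r \geq c \cdot \frac{\min\{k,1/\epsilon\}}{\log n}. $$
In particular, the factor $1-1/e$ requires $\Omega(k/\log n)$ rounds.
\end{theorem}

The closest earlier result is due to Li, Liu and Vondr\'ak \cite{LLV20}. For $r$ below a small power of $n$, they show that $r$ rounds cannot give a factor better than $1-1/e-\Omega(\min\{1/r,\log^2 n/r^3\})$, even with randomization. For deterministic algorithms, Theorem~\ref{thm:main} gives a gap of $\Omega(1/(r\log n))$, for $r$ up to order $k/\log n$.

The proof slightly lowers the value of every set that the algorithm asks about. This leaves typical sets almost unaffected. On the resulting instance, a uniformly random $k$-set achieves $1-1/e$ with high probability.

\paragraph{Universal families for submodular welfare.}
In the welfare problem with $m$ identical agents, we seek an \emph{allocation}, meaning disjoint bundles $S_1,\ldots,S_m \subset V$, that maximizes $\sum_i f(S_i)$. Giving each item to a random agent achieves $1-1/e$ in expectation \cite{V08}. So randomized algorithms need no queries at all. We show that deterministic algorithms with few rounds do not achieve any constant factor.

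\begin{theorem}\label{thm:welfare}
Let $m$ be sufficiently large, $n \geq m\log m$ and $q \geq m$. Every $(r,q)$-algorithm for the welfare problem with $m$ identical agents has approximation factor
$$ O\left(\left(\frac{r \log q \cdot \log\log m}{\log^2 m}\right)^{1/3}\right). $$
\end{theorem}

A universal family $\cF$ of allocations gives a $(1,m|\cF|)$-algorithm. Hence we obtain the following.

\begin{corollary}
Let $m=\lfloor n/\log n \rfloor$. A universal family of allocations achieving a constant factor has size $n^{\Omega(\log n/\log\log n)}$. A deterministic constant-factor algorithm with polynomially many queries needs $\Omega(\log n/\log\log n)$ rounds.
\end{corollary}

This separates deterministic from randomized adaptive complexity. The hard valuation is essentially the Kolmogorov complexity of a bundle.

\subsection{Other related work}

The negative result of \cite{CUV26} for submodular functions concerns specific families with bounded independence, and that of \cite{AUV26} concerns random families. Balcan and Harvey \cite{BH18} construct matroids in which prescribed sets have low rank, provided that these sets have small overlaps. We also lower the values of prescribed sets. In our setting the sets are chosen by the algorithm, so they can overlap arbitrarily and depend on earlier answers.

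Theorem~\ref{thm:main} builds on the hidden-optimum instances of \cite{NW78,MSV08,LLV20}. Discounting each round so that later rounds do not disturb earlier answers is similar to Nemirovski's lower bound for parallel convex optimization \cite{N94}.

Theorem~\ref{thm:welfare} uses two classical ideas about Kolmogorov complexity. The first is symmetry of information, due to Kolmogorov and Levin \cite{ZL70}, which implies submodularity up to a logarithmic error \cite{HRSV00}. The second, associated with Chaitin, is that the number of short halting programs determines which of them halt; see \cite{LV19}. We prove the versions that we need.

\paragraph{Notation.}
We write $S+u=S \cup \{u\}$ and $\partial_u h(S)=h(S+u)-h(S)$. A function $h$ is submodular if and only if $\partial_u\partial_v h(S) \leq 0$ for all $S$ and all distinct $u,v \notin S$. The minimum of a monotone submodular function and a constant is again monotone submodular. Logarithms written $\log$ have base $2$.

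\section{A nearly linear lower bound for a cardinality constraint}

Fix $C \geq 1$ and put
$$ q=n^C, \qquad t=\lceil 100(C+2) \rceil, \qquad \theta=10^{-4}t^{-3}. $$
We prove the following quantitative form of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:quant}
Let $n$ be sufficiently large and $k \leq n^{0.49}$. Suppose that
$$ \frac{100(t+1)}{k} \leq \delta \leq \theta \qquad\text{and}\qquad r \leq \frac{\theta}{4\delta\ln(2qk^2)}. $$
For every $(r,q)$-algorithm there is a monotone submodular $f$ with $f(\emptyset)=0$ on which it achieves a factor less than $1-1/e-\delta/10$.
\end{theorem}

To deduce Theorem~\ref{thm:main}, take $\delta=\max\{10\epsilon,100(t+1)/k\}$. If $\delta>\theta$, then $\min\{k,1/\epsilon\}$ is bounded in terms of $C$, and the claim follows from $r \geq 1$.

Let us outline the proof. The classical hard instance answers a query $Q$ by $1-(1-1/k)^{|Q|}$. We subtract a penalty of order $\delta/k$ for each element that a set shares with its best-matching query. The maximum over queries must be smoothed enough to preserve submodularity, and this smoothing uses up $O(\delta^2\log n)$ of the penalty in each round. So the algorithm needs $\Omega(1/(\delta\log n))$ rounds to remove a penalty of order $\delta$. The delicate step is to plant an optimal solution, because the function must be almost linear on it and has no curvature to spare there.

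We use the parameters
$$ \lambda=1-\frac1k, \qquad a=\frac{\delta}{k}, \qquad \gamma=\frac{\theta}{\delta k}, \qquad \omega=\frac{\gamma^2}{2q}, \qquad \xi=t^2a\gamma=\frac{10^{-4}}{tk^2}. $$
The hypotheses give $k \geq 10^6t^4$, $\ 1/k \leq \gamma \leq \theta$ and $r+1 \leq k$. Note that $a\gamma=\theta/k^2$.

\subsection{Answering the queries}

We may assume that the algorithm is defined on all sequences of answers. By monotonicity, we may also assume that it returns exactly $k$ elements. We treat its output as a query in round $r+1$.

Call a set \emph{small} if it has at most $3k\ln k$ elements, and \emph{large} otherwise. Let $\cQ_0=\{\emptyset\}$. For $i \geq 1$, let $\cQ_i$ consist of the small queries of round $i$ that are not in $\cQ_0 \cup \dots \cup \cQ_{i-1}$. For $x \in \R^V$, write $x(Q)=\sum_{v \in Q}x_v$ and define the penalty
$$ D_i(x)=\frac{a}{\gamma}\,\ln\left(\sum_{h=0}^{i}\ \sum_{Q \in \cQ_h}\omega^h e^{\gamma x(Q)}\right). $$
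We identify sets with their indicator vectors. The term $Q=\emptyset$ shows that $D_i \geq 0$.

We answer every large query by $1-1/k$. We answer $Q \in \cQ_i$, whenever it is asked, by
\begin{equation}\label{eq:answer}
\min\left\{1-\lambda^{|Q|}\bigl(1+D_i(Q)\bigr),\ 1-\frac1k\right\}.
\end{equation}
These answers depend only on the queries made so far, so they define a complete run of the algorithm. Put $D=D_{r+1}$ and $\cQ=\bigcup_i \cQ_i$.

\begin{lemma}\label{lem:penalty}
For every $Q \in \cQ_i$ we have $D_i(Q) \geq a|Q|-\delta/2$ and $0 \leq D(Q)-D_i(Q) \leq a\gamma$.
\end{lemma}
\begin{proof}
The sum defining $D_i(Q)$ contains the term $\omega^ie^{\gamma|Q|}$. The first claim follows because
$$ \frac{a}{\gamma}\cdot i\ln\frac1\omega \leq \frac{\delta^2}{\theta}\cdot 2r\ln(2qk^2) \leq \frac\delta2. $$
The terms from later rounds add up to at most $\sum_{h>i}q\,\omega^he^{\gamma|Q|} \leq \gamma^2\omega^ie^{\gamma|Q|}$. Hence $D(Q)-D_i(Q) \leq (a/\gamma)\ln(1+\gamma^2) \leq a\gamma$.
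\end{proof}

In particular, $D(\emptyset) \leq a\gamma$.

\subsection{Planting an optimal solution}

For a uniformly random $k$-set $O$ and a small set $Q$,
\begin{equation}\label{eq:overlap}
\IP\bigl[|Q \cap O| \geq t\bigr] \leq \left(\frac{3k^2\ln k}{n}\right)^t \leq n^{-t/100} \leq n^{-C-2}.
\end{equation}
Since $|\cQ| \leq n^{C+1}$, we can fix a $k$-set $O$ with $|Q \cap O| \leq t$ for all $Q \in \cQ$. For a set $S$ we always write
$$ X=S \setminus O, \qquad J=S \cap O, \qquad j=|J|. $$

We will linearize the penalty in the coordinates of $O$. Let $\mu_x$ be the distribution on $\cQ$ that gives $Q \in \cQ_h$ probability proportional to $\omega^he^{\gamma x(Q)}$. For $J \subset O$, define
$$ W_J(x)=a\,\E_{Q \sim \mu_x}|Q \cap J|. $$
This quantity is additive in $J$ and lies in $[0,ta]$. Each element of $J$ contributes at most $a$ to it.

\begin{lemma}\label{lem:smooth}
For $X \subset V \setminus O$, $J \subset O$ and distinct $u,v \notin X \cup O$,
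$$ 0 \leq \partial_uD(X) \leq a, \qquad |\partial_u\partial_vD(X)| \leq a\gamma, \qquad |\partial_uW_J(X)| \leq \xi, $$
and $|D(X \cup J)-D(X)-W_J(X)| \leq \xi$.
\end{lemma}
\begin{proof}
At any point $x$, the derivative of $D$ in direction $y$ is $a\,\E_{\mu_x}[y(Q)]$. The second derivative in directions $y,y'$ is $a\gamma\operatorname{Cov}_{\mu_x}(y(Q),y'(Q))$. In particular, $W_J$ is the derivative in direction $1_J$. For $Q \in \cQ$ we have $1_{\{u\}}(Q) \in [0,1]$ and $1_J(Q) \in [0,t]$. Integrating gives the first three bounds, and Taylor's theorem gives the last.
\end{proof}

Next we describe how the value depends on $j$. Put $\ell=k-\lfloor k/(100t) \rfloor$ and $\sigma=\lambda^{t+1}/k$. Define $\beta(0)=1$ and $\beta(j+1)=\beta(j)-\sigma_j$, where
$$ \sigma_j=\begin{cases}
\lambda^j/k & 0 \leq j \leq t,\\
\sigma & t<j<\ell,\\
\sigma-ta & \ell \leq j<k.
\end{cases} $$
Then $\beta(j)=\lambda^j$ for $j \leq t+1$, and $0.98/k \leq \sigma_j \leq 1/k$ for all $j$. Since $\beta(t+1)=k\sigma$, we have
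\begin{equation}\label{eq:beta}
\beta(\ell)=(k-\ell+t+1)\sigma \geq \frac{1}{200t}, \qquad
0<\beta(k)=(t+1)\sigma+(k-\ell)ta \leq \frac{\delta}{50}.
\end{equation}

The hard function is $f=\min\{1-g,\ 1-1/k\}$, where
$$ g(S)=\lambda^{|X|}H(S), \qquad H(S)=\beta(j)\bigl(1+D(X)\bigr)+P(S), \qquad P(S)=\mathbf{1}[j \leq \ell]\,W_J(X)+E(S). $$
The term $W_J$ makes the elements of $O$ pay the same penalty as other elements, so that they stay hidden. We must switch it off before $\beta(j)$ gets close to zero. Doing so costs a drop of $ta$ in the slope of $\beta$, and we do it late so that $\beta(k)$ remains small.

The correction $E$ makes $f$ agree exactly with our answers. It is zero outside $\cQ$, and for $S \in \cQ_i$ we set
$$ E(S)=\lambda^j\bigl(D_i(S)-D(X)-W_J(X)\bigr)-(1-\lambda^j)W_J(X). $$
Such a set has $j \leq t$. Therefore
\begin{equation}\label{eq:agree}
g(S)=\lambda^{|S|}\bigl(1+D_i(S)\bigr) \qquad\text{for all } S \in \cQ_i.
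\end{equation}
In particular, $f(\emptyset)=0$.

By Lemmas~\ref{lem:penalty} and~\ref{lem:smooth}, the first term of $E(S)$ is at most $2\xi$ in absolute value. The second is at most $t^2a/k \leq \xi$. So $|E| \leq 3\xi$, and consequently
\begin{equation}\label{eq:P}
P \geq -3\xi, \qquad |\partial_uP| \leq 7\xi \ \ (u \notin O), \qquad \partial_vP \leq a+6\xi \ \ (v \in O).
\end{equation}
Also $P(S)=0$ whenever $j>\ell$.

\begin{lemma}\label{lem:submodular}
The function $f$ is monotone and submodular.
\end{lemma}
\begin{proof}
It suffices to show that $\partial_ug(S) \leq 0$ and $\partial_u\partial_vg(S) \geq 0$ for all distinct $u,v \notin S$.

We start with first differences. For $v \in O$,
\begin{equation}\label{eq:slope}
\lambda^{-|X|}\partial_vg=\partial_vH \leq -\sigma_j+a+6\xi \leq -\frac{1}{2k}.
\end{equation}
For $u \notin O$, Lemma~\ref{lem:smooth} together with \eqref{eq:beta} and \eqref{eq:P} gives
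$$ \lambda^{-|X|}\partial_ug=-\frac Hk+\lambda\,\partial_uH \leq -\beta(j)\,\frac{1-\delta}{k}+8\xi\cdot\mathbf{1}[j \leq \ell] \leq 0. $$
For second differences there are three cases.

\emph{Case 1: $u,v \notin O$.} Here
$$ \lambda^{-|X|}\partial_u\partial_vg=\frac{H}{k^2}-\frac{\lambda}{k}\bigl(\partial_uH+\partial_vH\bigr)+\lambda^2\partial_u\partial_vH. $$
The right-hand side is linear in $H$. By Lemma~\ref{lem:smooth}, the part $\beta(j)(1+D(X))$ of $H$ contributes at least
$$ \beta(j)\,\frac{1-2\delta-\theta}{k^2} \geq \frac{\beta(j)}{2k^2}. $$
If $j>\ell$, then $P$ contributes nothing. If $j \leq \ell$, then $P$ contributes at least $-15\xi$ by \eqref{eq:P}, and $15\xi \leq 1/(400tk^2) \leq \beta(j)/(2k^2)$ by \eqref{eq:beta}.

\emph{Case 2: $u \notin O$ and $v \in O$.} We have $|\partial_u\partial_vH| \leq \sigma_ja+14\xi$. By \eqref{eq:slope},
$$ \lambda^{-|X|}\partial_u\partial_vg=-\frac{\partial_vH}{k}+\lambda\,\partial_u\partial_vH \geq \frac{1}{2k^2}-\frac{\delta}{k^2}-14\xi \geq 0. $$

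\emph{Case 3: $u,v \in O$.} Here
$$ \lambda^{-|X|}\partial_u\partial_vg=(\sigma_j-\sigma_{j+1})\bigl(1+D(X)\bigr)+\partial_u\partial_vP, $$
and the first term is nonnegative. We use the additivity of $W_J$ in $J$.
\begin{itemize}
\item If $j \leq t$, then $\partial_u\partial_vP=\partial_u\partial_vE \geq -12\xi$, while $\sigma_j-\sigma_{j+1}=\lambda^j/k^2 \geq 12\xi$.
\item If $j=\ell-1$, then $\partial_u\partial_vP=-W_{J+u+v}(X) \geq -ta$, while $\sigma_j-\sigma_{j+1}=ta$.
\item If $j=\ell$, then $\partial_u\partial_vP=W_J(X) \geq 0$.
\end{itemize}
For all other $j$ we have $\partial_u\partial_vP=0$.
\end{proof}

\subsection{The approximation gap}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
By \eqref{eq:agree}, the function $f$ agrees with \eqref{eq:answer} on all small queries. If $S$ is large, then $y=|X|/k$ is at least $2\ln k$. Since $D(X) \leq a\gamma+a|X|$, we get $g(S) \leq e^{-y}(2+y) \leq 1/k$, and so $f(S)=1-1/k$. Hence the run that we constructed is the run of the algorithm on $f$.

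The output $S$ has $k$ elements and belongs to some $\cQ_i$. By \eqref{eq:agree} and Lemma~\ref{lem:penalty},
$$ g(S) \geq \lambda^k\left(1+\frac\delta2\right) \geq \frac1e\left(1-\frac1k\right)\left(1+\frac\delta2\right) \geq \frac1e+\frac\delta6. $$
On the other hand, $g(O)=\beta(k)(1+D(\emptyset)) \leq \delta/25$ by \eqref{eq:beta}. As $1/k \leq \delta/25$, we have $f(O) \geq 1-\delta/25$. Therefore
\[ f(S) \leq 1-\frac1e-\frac\delta6<\left(1-\frac1e-\frac{\delta}{10}\right)f(O). \qedhere \]
\end{proof}

\begin{remark}
Let $R$ be a uniformly random $k$-set. With probability $1-o(1)$ it misses $O$ and, by \eqref{eq:overlap}, meets every member of $\cQ$ in at most $t$ elements. Then $D(R) \leq (a/\gamma)\ln(1+\gamma^2e^{\gamma t}) \leq 3\theta/k^2$. Since $\lambda^k \leq e^{-1-1/(2k)}$, this gives $f(R) \geq 1-1/e$, while $f \leq 1$ everywhere.
\end{remark}

\section{Universal families for submodular welfare}

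For welfare we need a large multiplicative gap, which a small penalty cannot provide. We prove the following, where $b$ is the number of relevant items per agent.

\begin{theorem}\label{thm:welfare-b}
Let $m$ be sufficiently large, $1 \leq b \leq \log m$ an integer, $n \geq mb$ and $q \geq m$. Every $(r,q)$-algorithm for the welfare problem with $m$ identical agents has approximation factor
$$ O\left(\frac{r\log q}{b\log m}+\sqrt{\frac{b\log\log m}{\log m}}\right). $$
\end{theorem}

To deduce Theorem~\ref{thm:welfare}, let $\rho=(r\log q\cdot\log\log m/\log^2m)^{1/3}$, and assume $\rho \leq 1$. Then
$$ \frac{\rho^2\log m}{\log\log m}=\frac{r\log q}{\rho\log m} \geq 1. $$
If $b$ is the ceiling of this number, both terms in Theorem~\ref{thm:welfare-b} are $O(\rho)$.

We may assume $b \geq 3$, since otherwise the bound is trivial. We may also assume $V=[mb]$, by making the remaining items worthless.

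\subsection{Approximate submodularity of Kolmogorov complexity}

We use the invariance theorem \cite{LV19}. There is a partial computable function $U(\pi,z)$ of two binary strings such that $K(x \mid z)=\min\{|\pi|: U(\pi,z)=x\}$ has the following property. For every partial computable decoder $A$ there is a constant $c_A$ such that
$$ K\bigl(A(\pi,z) \mid z\bigr) \leq |\pi|+c_A $$
whenever $A(\pi,z)$ is defined. We call $\pi$ a \emph{program}. Fewer than $2^L$ strings $x$ have $K(x \mid z)<L$. Given $z$ and $L$, they can be enumerated by running all programs of length less than $L$ in parallel.

Put $M=\lfloor \frac12 b\log m \rfloor$. Our valuation will take values in $\{0,\ldots,M\}$, and on such answers the algorithm is a finite decision tree. Let $z$ encode $m$, $b$, $q$ and this tree. For $S \subset V$, let $K(S)$ be the complexity of the indicator vector of $S$ given $z$. No constant below depends on $z$.

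\begin{lemma}\label{lem:symmetry}
There is an absolute integer constant $c_0 \geq 1$ such that $\eta=c_0\lceil\log\log m\rceil$ satisfies
$$ \partial_uK(S) \geq -\eta \qquad\text{and}\qquad \partial_u\partial_vK(S) \leq \eta $$
for all $S$ with $|S| \leq \log m$ and all distinct $u,v \notin S$.
\end{lemma}
\begin{proof}
By listing elements, all the sets involved have complexity $O(\log^2m)$. An integer of this magnitude can be added to a program at a cost of $O(\log\log m)$ bits. The first inequality follows, since $S$ is determined by $S+u$ and the position of $u$ in it.

For the second, let $L=K(S+v)$ and $N(T)=\{w \notin T: K(T+w) \leq L\}$. Since $v \in N(S)$, there is an integer $d \geq 0$ with $2^d \leq |N(S)|<2^{d+1}$. We can describe $S+u+v$ by a program for $S+u$, the position of $u$, the numbers $L$ and $d$, and the index of $v$ in the enumeration of $N(S)$. Hence
$$ K(S+u+v) \leq K(S+u)+d+O(\log\log m). $$
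There are at most $(|S|+1)2^{L+1}$ pairs $(T,w)$ with $|T|=|S|$ and $w \in N(T)$. So at most $(|S|+1)2^{L+1-d}$ sets $T$ of size $|S|$ have $|N(T)| \geq 2^d$. These sets can be enumerated given $|S|$, $L$ and $d$, and $S$ is one of them. Hence
$$ K(S) \leq K(S+v)-d+O(\log\log m). $$
Adding the two bounds proves the lemma.
\end{proof}

\subsection{The hard valuation}

We absorb the error in Lemma~\ref{lem:symmetry} with a concave function of $|S|$. Let $s=\lceil\sqrt{M/\eta}\,\rceil$. For large $m$ we have $s \leq \log m$ and $s \leq 2\sqrt{M/\eta}$. Put $h(\emptyset)=0$ and
$$ h(S)=K(S)+\eta\,|S|\,(2s-|S|) \qquad\text{for } 1 \leq |S| \leq s. $$
Define $f(S)=\min\{h(S),M\}$ for $|S| \leq s$, and $f(S)=M$ for $|S|>s$. Since $\eta s^2 \geq M$, we also have $f(S)=M$ when $|S|=s$. For every nonempty $S$,
\begin{equation}\label{eq:sandwich}
\min\{K(S),M\} \leq f(S) \leq K(S)+2\eta s|S|,
\end{equation}
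and the upper bound holds for $S=\emptyset$ too.

\begin{lemma}
The function $f$ is monotone and submodular.
\end{lemma}
\begin{proof}
On $\{0,\ldots,s\}$, the function $i \mapsto \eta i(2s-i)$ has first differences at least $\eta$ and second differences equal to $-2\eta$. By Lemma~\ref{lem:symmetry}, we have $\partial_uh \geq 0$ and $\partial_u\partial_vh \leq 0$ whenever all the sets involved have size at most $s$. Setting $h(\emptyset)=0$ instead of $K(\emptyset)$ only helps both inequalities. So $f$ is monotone.

If $f(S+u)=M$, then $\partial_u\partial_vf(S)=f(S)-f(S+v) \leq 0$. The case $f(S+v)=M$ is symmetric. Otherwise $|S|+2 \leq s$, and $f$ agrees with $h$ on $S$, $S+u$ and $S+v$. Then $\partial_u\partial_vf(S) \leq \partial_u\partial_vh(S) \leq 0$.
\end{proof}

\subsection{Few rounds produce only simple sets}

The algorithm receives many bits of answers in each round. However, all of these answers can be recovered from one short integer.

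\begin{lemma}\label{lem:simple}
When the algorithm is run on $f$, every bundle $S$ that it outputs has $K(S) \leq 4r\log q$.
\end{lemma}
\begin{proof}
Regard the $m \leq q$ output bundles as the queries of round $r+1$, and let $w=\lceil\log q\rceil$. Consider the following decoder $A$. It reads the first $w$ bits of its program as an index $p$. It reads the remaining bits, say $L$ of them, as an integer $N$. It then runs all programs for $U$ of length less than $L$ in parallel, until $N$ of them have halted.

Suppose that $N$ is the true number of such programs that halt. This number is less than $2^L$, so it fits in $L$ bits. The decoder now knows all sets $S$ with $K(S)<L$, together with $K(S)$ and hence $f(S)$. It follows the decision tree in $z$ up to the first round that contains a set outside this list, and outputs the $p$-th set of that round.

Let $L_i=i(w+c_A+1)$. We claim that all sets in rounds $1,\ldots,i$ have complexity less than $L_i$. This is vacuous for $i=0$. Assume it for $i-1$. If all sets in round $i$ have complexity less than $L_{i-1}$, there is nothing to prove. Otherwise the decoder with $L=L_{i-1}$ stops at round $i$. Then every set of that round has complexity at most $w+L_{i-1}+c_A<L_i$.

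Finally, $L_{r+1} \leq 4r\log q$ because $q \geq m$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare-b}]
There are $\binom{mb}{b} \geq m^b$ sets of size $b$, and fewer than $2^M \leq m^{b/2}$ of them have $K(S)<M$. Take a uniformly random partition of $V$ into $m$ bundles of size $b$. The probability that some bundle has $K(S)<M$ is at most $m^{1-b/2}<1$. By \eqref{eq:sandwich}, the optimal welfare is $mM$.

By \eqref{eq:sandwich} and Lemma~\ref{lem:simple}, the algorithm obtains welfare at most $4mr\log q+2\eta s\cdot mb$. Its approximation factor is therefore at most
\[ \frac{4r\log q}{M}+4b\sqrt{\frac{\eta}{M}}=O\left(\frac{r\log q}{b\log m}+\sqrt{\frac{b\log\log m}{\log m}}\right). \qedhere \]
\end{proof}

\begin{remark}
Let $n=mb$, with $b \to \infty$ and $b=o(\log m/\log\log m)$. By Theorem~\ref{thm:welfare-b}, a constant-factor universal family has size $m^{\Omega(b)}$. This is tight. Split $V$ into $b$ blocks of size $m$, and distribute each block among the agents by one of its $m$ cyclic shifts. Under independent random shifts, an agent receives one uniform item from each block. By submodularity, applied one block at a time, this is worth at least as much in expectation as receiving each item independently with probability $1/m$. By \cite{V08}, one of these $m^b$ allocations achieves $1-1/e$.
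\end{remark}

\section{Conclusions}

Theorem~\ref{thm:main} determines, up to a factor of $\log n$, how many rounds a deterministic algorithm needs in order to achieve $1-1/e$ when $k \leq n^{0.49}$. It gives nothing for constant $\epsilon$. We do not know whether $1-1/e-\epsilon$, for fixed $\epsilon>0$, can be achieved deterministically with polynomially many queries in polylogarithmically many rounds. For unconstrained maximization, it remains open whether a constant-factor universal family can have size $n^{o(1)}$.

\end{document}
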